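# How many trade-off solutions remain when the bounds on trade-offs are inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Podkopaev (2007) enforces upper bounds on pairwise trade-offs by a linear transformation of objective functions, provided the bounds satisfy two conditions. We study how much any method can deliver when these conditions fail. Suppose that $k$ objectives take values in $\{1,\dots,n\}$ and the bounds are rational. If no cycle of bounds has product below one, the largest possible number of Pareto optimal evaluations meeting the bounds has order $n^{k-1}$. We prove that one such cycle of length $\ell$ lowers the exponent by at least $c\ell^{-14}$, with an absolute $c>0$, however close its product is to one. If the two bounds for each consecutive pair on the cycle are mutually inverse, the exponent falls by at least $1/(\ell-1)$, and examples show that this is best possible. In particular, the sharp exponent for the class of inconsistent reciprocal bounds is $k-3/2$.

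**Keywords:** multiple objective optimization, trade-offs, inconsistent preferences, number of Pareto optimal solutions.

## 1. Introduction

We deal with problems of the form

$$\max_{y\in Y} y, \tag{1}$$

where $Y\subset\mathbf R^k$ consists of the evaluations of feasible solutions by $k\geqslant 2$ objective functions. For each pair $i\ne j$, a Decision Maker (DM) states an upper bound $a_{ij}$ on the trade-off between objectives $i$ and $j$. Pareto optimal solutions which meet all the bounds are called *trade-off solutions*.

Kaliszewski and Michałowski (1997) derived such solutions for a $k$-parameter family of bounds. Podkopaev (2007) allowed the $k(k-1)$ bounds to be set separately. Put $a_{ii}=1$, and let B be the matrix with elements $\beta_{ji}=1/a_{ij}$. His Theorem 1 says that $y$ is Pareto optimal and meets the bounds whenever $\mathrm By$ is weakly Pareto optimal in $\mathrm BY$, provided that for all indices

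(a) $a_{ip}\leqslant a_{ij}a_{jp}$,

(b) $a_{ij}a_{ji}\geqslant1$.

We ask how far these conditions can be relaxed. A shortest path argument extends the theorem to *consistent* bounds, whose product along every cycle is at least one. Requirements of this kind are familiar from other uses of trade-offs (see, for example, Podinovski and Bouzdine-Chameeva, 2015). But judgements collected pair by pair are often slightly inconsistent (Saaty, 1977), and one might hope that a slight inconsistency has only a slight effect on the supply of trade-off solutions.

We show that it does not. For integer-valued objectives, the growth exponent of the largest possible number of trade-off evaluations drops by at least an amount which depends only on the length of the offending cycle (Theorem 2). When (b) holds with equality along the cycle, we find the best such amount exactly (Theorem 1). The upper bounds concern the solutions themselves, so they limit every method of deriving them.

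We know of no earlier bound for this number beyond the bound of order $n^{k-1}$ for the whole Pareto set. The closest work in spirit is that of Gowers and Long (2021) on Loh's problem. They proved that a sequence in $\{1,\dots,n\}^3$, in which every triple exceeds every earlier one in at least two coordinates, has length at most $n^{2-\varepsilon}$ for some $\varepsilon>0$. Our condition is different and we do not use their theorem, but like them we exploit acyclicity, induction on scales and product constructions. Selecting a scale by means of entropy is a standard device (see Hochman and Shmerkin, 2012).

## 2. Notation and definitions

Let $N_k=\{1,\dots,k\}$, let $e_i$ be the unit vectors, and let $\|\cdot\|$ be the maximum norm. Logarithms are binary. Constants in asymptotic estimates in $n$ may depend on the bounds.

Following Kaliszewski and Michałowski (1997), the trade-off at $y^*\in Y$ is

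$$T_{ij}(y^*,Y)=\sup\left\{\frac{y_i-y_i^*}{y_j^*-y_j}:\ y\in Y,\ y_j<y_j^*,\ y_s\geqslant y_s^*\text{ for } s\ne j\right\},$$

with $\sup\emptyset=-\infty$. Throughout, $A=(a_{ij})$ is a positive rational $k\times k$ matrix with unit diagonal. Let $E_A(Y)$ be the set of Pareto optimal $y^*\in Y$ with $T_{ij}(y^*,Y)\leqslant a_{ij}$ for all $i\neq j$. We study

$$M_A(n)=\max\{|E_A(Y)|:\ Y\subseteq N_n^k\}.$$

Call a vector $d$ *improving* if either $d\geqslant0$ and $d\ne0$, or for some $i\ne j$

$$d_j<0,\qquad d_s\geqslant0\ \ (s\ne j),\qquad d_i+a_{ij}d_j>0. \tag{2}$$

Then $y^*\in Y$ belongs to $E_A(Y)$ exactly when $Y-y^*$ contains no improving vector. Call a set *admissible* if no difference of its points is improving. Every $E_A(Y)$ is admissible, and $E_A(S)=S$ for admissible $S$. Hence $M_A(n)$ is the largest size of an admissible subset of $N_n^k$.

**Definition 1** *A cycle of length $\ell\geqslant2$ is a cyclic sequence of distinct indices $i_1,\dots,i_\ell$. It is violated if $a_{i_1i_2}a_{i_2i_3}\cdots a_{i_\ell i_1}<1$. It is reciprocal if $a_{ij}a_{ji}=1$ for each pair of its consecutive indices. The matrix $A$ is consistent if it has no violated cycle, and reciprocal if $a_{ij}a_{ji}=1$ for all $i,j$.*

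We always number a given violated cycle $1,\dots,\ell$ and read its indices modulo $\ell$. There are numbers $w_i\geqslant1$ with

$$a_{i,i+1}w_i<w_{i+1},\qquad i\in N_\ell. \tag{3}$$

Indeed, take $w_1$ large and $w_{i+1}=\gamma a_{i,i+1}w_i$, where $\gamma=(\prod_i a_{i,i+1})^{-1/\ell}>1$.

The following elementary facts locate the problem.

**Proposition 1**

1. *Always $M_A(n)\leqslant n^{k-1}$ and $M_A(n)=\Omega(n^{k-2})$.*
2. *If $A$ is consistent, then some $A^*\leqslant A$ satisfies (a) and (b), and $M_A(n)=\Theta(n^{k-1})$.*
3. *If (b) fails, then $M_A(n)=\Theta(n^{k-2})$.*
4. *If $A$ is inconsistent, then $E_A(Y)=\emptyset$ for some finite nonempty $Y$.*

*Proof.* 1. A Pareto optimal point is determined by $k-1$ of its coordinates. For the lower bound, take an integer $m\geqslant\max_{i,j} 1/a_{ij}$. At least one of the forms $\sum_s m^sy_s$ and $\sum_s m^{k-s}y_s$ is positive on any given improving vector. Their common level sets are therefore admissible, and $O(n^2)$ of these cover $N_n^k$.

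2. Let $a^*_{ij}$ be the least product along a path from $i$ to $j$, with $a^*_{ii}=1$. Consistency gives (a) and (b). Since $a^*_{1j}\leqslant a^*_{1i}a_{ij}$, the rational form $\sum_s a^*_{1s}y_s$ is positive on all improving vectors. Its level sets are admissible, and $O(n)$ of them cover $N_n^k$.

3. If two points of an admissible set agree outside coordinates $i,j$, their difference is

$$\pm(\alpha e_i-\lambda e_j),\qquad \alpha,\lambda>0,\qquad 1/a_{ji}\leqslant\alpha/\lambda\leqslant a_{ij}. \tag{4}$$

This is impossible when $a_{ij}a_{ji}<1$.

4. By (3), the set $Y=\{e_i/w_i: i\in N_\ell\}$ has this property. ■

A finite nonempty set has weakly Pareto optimal points after any transformation of objectives. Thus Podkopaev's reduction extends to all consistent matrices and, even with nonlinear transformations, to no others.

We shall use the inequality of Loomis and Whitney (1949): if $S\subset\mathbf R^m$ is finite and $\pi_i$ deletes coordinate $i$, then

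$$|S|^{m-1}\leqslant\prod_{i=1}^m|\pi_i(S)|. \tag{5}$$

We also use Shannon entropy $H$, its chain rule, and two standard inequalities (Cover and Thomas, 2006). By Pinsker's inequality, total variation distance is at most the square root of relative entropy. By Fano's inequality, if $X$ has at most $m$ possible values for each value of $Z$, and can be guessed from $Z$ with error probability at most $x\leqslant1/2$, then $H(X\mid Z)\leqslant x\log(em/x)$.

## 3. The main results

**Theorem 1** *Let $3\leqslant\ell\leqslant k$.*

1. *If $A$ has a violated reciprocal cycle of length $\ell$, then for all $n$*
$$M_A(n)\leqslant n^{\,k-1-\frac1{\ell-1}}.$$
2. *For every $\varepsilon>0$ there is a matrix $A$ with such a cycle, and with no shorter violated cycle, for which*
$$M_A(n)=\Omega\big(n^{\,k-1-\frac1{\ell-1}-\varepsilon}\big).$$
*For $\ell=3$ this matrix can be taken reciprocal.*

*Proof.* 1. Split an admissible subset of $N_n^k$ into $n^{k-\ell}$ *sections* by fixing the coordinates outside the cycle. Let $S\subseteq N_n^\ell$ be one of them. The vectors

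$$v_i=a_{i,i+1}e_i-e_{i+1},\qquad i\in N_\ell,$$

form a basis of $\mathbf R^\ell$, since their determinant is $\prod_i a_{i,i+1}-1\ne0$. By (4), points of $S$ which agree outside coordinates $i,i+1$ differ by a multiple of $v_i$. So $S$ lies on at most $n^{\ell-2}$ lines parallel to $v_i$. Applying (5) in this basis gives

$$|S|\leqslant n^{\ell(\ell-2)/(\ell-1)}=n^{\ell-1-1/(\ell-1)}.$$

2. First let $k=\ell$. For a large integer $K$ put

$$q=K^{\ell-1},\qquad b=4q,\qquad \delta=\frac1{8\ell^2q},\qquad a=1-\delta.$$

Set $a_{i,i+1}=a$ and $a_{i+1,i}=1/a$, and let all other non-diagonal elements be 2. Since $2a^\ell>1$, the only violated cycle is $1,\dots,\ell$.

By Bertrand's postulate there are primes $K<p_1<\dots<p_\ell\leqslant2^\ell K$. Let $D_s$ consist of the multiples of $p_s$ in $[0,q)$. Let $C_s$ consist of the nonnegative reals having a base $b$ expansion with all digits in $D_s$. We shall show that

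$$S^*=\Big\{\sum_s x_sv_s:\ x_s\in C_s\Big\}$$

is admissible.

Let $z_s\in C_s-C_s$, $s\in N_\ell$. We claim that for every $I\subseteq N_\ell$ with $|I|\geqslant\ell-1$,

$$\max_{s\in I}z_s-\min_{s\in I}z_s\geqslant\frac1{2q}\max_{s\in I}|z_s|. \tag{6}$$

We may assume that the right-hand side is positive. Subtracting digit by digit, expand $z_s$ with digits which are multiples of $p_s$ in $(-q,q)$. Let $t$ be the highest position at which some $z_s$, $s\in I$, has a nonzero digit. The digits at this position are not all equal, since a common value would be a nonzero multiple of $\prod_{s\in I}p_s>q$. The lower positions contribute at most $(q-1)b^t/(b-1)<b^t/4$ in absolute value to each $z_s$. Hence the left-hand side of (6) is at least $b^t/2$, while $|z_s|\leqslant qb^t$ for $s\in I$. This proves (6).

Suppose that $d=\sum_s z_sv_s$ is improving. Its coordinates are $d_s=az_s-z_{s-1}$. There are two cases.

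Case 1. Condition (2) holds for two neighbours on the cycle. By cyclic symmetry let them be $\ell$ and 1. Whichever of these coordinates is negative, we have $d_2,\dots,d_{\ell-1}\geqslant0$ and

$$0<d_\ell+ad_1=a^2z_1-z_{\ell-1}.$$

Therefore

$$z_1\leqslant az_2\leqslant\dots\leqslant a^{\ell-2}z_{\ell-1}<a^\ell z_1. \tag{7}$$

So $z_1,\dots,z_{\ell-1}$ are negative, with absolute values between $a^\ell|z_1|$ and $a^{-\ell}|z_1|$. This contradicts (6), because $1-a^{2\ell}\leqslant2\ell\delta<1/(2q)$.

Case 2. Either $d\geqslant0$, or (2) holds with $a_{ij}=2$. Then

$$\|d\|\leqslant2\sum_s d_s=-2\delta\sum_s z_s\leqslant2\ell\delta\|z\|.$$

Hence $|z_s-z_{s-1}|=|d_s+\delta z_s|\leqslant3\ell\delta\|z\|$ for all $s$. This contradicts (6) with $I=N_\ell$, because $z\neq0$ and $3\ell^2\delta<1/(2q)$.

Thus $S^*$ is admissible. Restrict the $x_s$ to integers with at most $m$ digits, and multiply the resulting points by the integer $1/\delta$. We get an admissible set of at least $(2^{-\ell}K^{\ell-2})^{\ell m}$ integer points of norm less than $b^m/\delta$. Translating it, and choosing the largest $m$ with $2b^m/\delta\leqslant n$, gives $M_A(n)=\Omega(n^\omega)$, where

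$$\omega=\frac{\ell\log(2^{-\ell}K^{\ell-2})}{\log(4K^{\ell-1})}\ \longrightarrow\ \ell-1-\frac1{\ell-1}\qquad(K\to\infty).$$

For $k>\ell$ use the matrix $a'_{ij}=a_{\min(i,\ell),\min(j,\ell)}$. Its cycles map to closed walks of $A$ with the same products, so it has no violated cycle shorter than $\ell$. By (2), the map

$$y\mapsto(y_1,\dots,y_{\ell-1},\,y_\ell+\dots+y_k)$$

takes improving vectors for $A'$ to improving vectors for $A$. Preimages of admissible sets are therefore admissible. Letting $y_{\ell+1},\dots,y_k$ range over $N_n$ multiplies the number of points by $n^{k-\ell}$, within a cube of side $O(n)$. For $\ell=3$ no element equals 2, and the matrix is reciprocal. ■

Without reciprocity, points which agree outside two coordinates need not be collinear, and the argument based on (5) fails. The exponent nevertheless drops.

**Theorem 2** *There is an absolute constant $c>0$ such that every matrix $A$ with a violated cycle of length $\ell$ satisfies*

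$$M_A(n)=O\big(n^{\,k-1-c/\ell^{14}}\big).$$

*Proof.* By Proposition 1 we may assume $\ell\geqslant3$. Take a nonempty section as above and multiply its $i$-th coordinate by $w_i$ from (3). The resulting set $S\subset\mathbf R^\ell$ lies in a cube of side $O(n)$, and distinct values of any coordinate differ by at least 1. By (2) and (3),

$$\text{no nonzero } d\in S-S \text{ satisfies } d\geqslant x(e_i-e_{i+1})\text{ with } x\geqslant0,\ i\in N_\ell. \tag{8}$$

An *$i$-fibre* is a class of points of $S$ which agree outside coordinates $i,i+1$. Order $S$ by decreasing sum of coordinates, breaking ties arbitrarily, and denote this order by $\prec$. By (8), points $y\prec y'$ of one $i$-fibre satisfy

$$y'-y=\alpha e_i-\lambda e_{i+1},\qquad0<\alpha<\lambda. \tag{9}$$

For a random point $U$ with distribution $\mu$ on $S$, let $F_i$ be its $i$-fibre, and put

$$\Phi(\mu)=\sum_{i=1}^\ell H(U\mid F_i)-H(U).$$

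There are at most $n^{\ell-2}$ fibres of each kind, so the uniform distribution satisfies

$$\Phi(\mu)\geqslant(\ell-1)\log|S|-\ell(\ell-2)\log n. \tag{10}$$

If $G$ is a function of $U$, and $\mu_g$ is the conditional distribution given $G=g$, the chain rule gives

$$\Phi(\mu)=\Psi(G)+\sum_g\Pr(G=g)\,\Phi(\mu_g),\qquad\text{where }\ \Psi(G)=\sum_i H(G\mid F_i)-H(G). \tag{11}$$

For an integer $t\geqslant0$, let $\varphi(t)$ be the maximum of $\Phi$ over distributions on $S$ supported in a translate of $[0,2^t)^\ell$. Clearly $\varphi(t)\leqslant\ell t$. Lemma 1 below and induction give

$$\varphi(t)\leqslant(1-1/R)\,t+\ell R.$$

Taking $t=\log n+O(1)$ and using (10), we obtain

$$\log|S|\leqslant\Big(\ell-1-\frac1{(\ell-1)R}\Big)\log n+O(1).$$

Summing over the $n^{k-\ell}$ sections proves the theorem. ■

**Lemma 1** *There is a positive integer $R$, depending only on $\ell$ and at most an absolute constant times $\ell^{13}$, such that for each $t\geqslant R$ some $r\in N_R$ satisfies $\varphi(t)\leqslant\varphi(t-r)+r-1$.*

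*Proof.* Let $L=2^p$ be the least power of two with $L\geqslant C\ell^5\log\ell$, where $C$ is a sufficiently large absolute constant. Put

$$R=2p\,\ell(\ell+1)L^2,\qquad Q=64\ell,\qquad\eta=28\ell^3/L,\qquad\eta'=(Q+1)\eta.$$

Then $R$ has order $\ell^{12}\log^3\ell$, and the choice of $C$ ensures

$$\eta'\leqslant1/2,\qquad\eta'\log(e\ell Q/\eta')\leqslant1/\ell. \tag{12}$$

Suppose that the assertion fails for $t$, and let $\mu$ attain $\varphi(t)$. From now on we consider only points of the support of $\mu$, translated into $[0,2^t)^\ell$. If $r\in N_R$ and each level set of $G$ lies in a half-open cube of side $2^{t-r}$, then (11) gives

$$\Psi(G)>r-1. \tag{13}$$

We shall find a scale at which a walk round the cycle returns almost to its starting point. Such a walk always advances in the order $\prec$, and this will yield a partition contradicting (13).

*Step 1. A scale at which fibres are almost uniform.* For $0\leqslant r\leqslant R$ put

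$$\xi_i^r=\lfloor U_i/2^{t-r}\rfloor,\qquad G_r=(\xi^r_1,\dots,\xi^r_\ell),\qquad h_i(r)=H(\xi^r_{i+1}\mid F_i).$$

By (9), $F_i$ and $\xi^r_{i+1}$ leave at most two values for $\xi_i^r$. So $H(G_r\mid F_i)\leqslant h_i(r)+1$. The chain rule gives

$$H(G_r)\geqslant\sum_{i=1}^{\ell-1}H(\xi^r_{i+1}\mid\xi^r_{i+2},\dots,\xi^r_\ell)\geqslant\sum_{i=1}^{\ell-1}h_i(r),$$

and, by cyclic symmetry, $H(G_r)\geqslant\sum_{i\ne j}h_i(r)$ for every $j$. Thus $\Psi(G_r)\leqslant h_j(r)+\ell$, and (13) yields $r-h_j(r)<\ell+1$.

Each function $r-h_j(r)$ vanishes at zero and is nondecreasing, since increasing $r$ by one reveals one more binary digit. Divide $[0,R]$ into $\ell(\ell+1)L^2$ intervals of length $2p$. On one of them, say $[r_0,r_0+2p]$, each of these $\ell$ functions increases by at most $L^{-2}$. Put

$$\sigma=2^{t-r_0-2p},\qquad\xi_i=\lfloor U_i/\sigma\rfloor.$$

The increase of the $i$-th function equals $2p-H(\xi_{i+1}\mid F_i,\xi_{i+1}^{r_0})$. This is the relative entropy of the distribution of $(F_i,\xi_{i+1})$ with respect to the distribution obtained by spreading $\xi_{i+1}$ uniformly over its block of $L^2$ consecutive integers. By Pinsker's inequality the two distributions are within total variation $1/L$. Shifting the second one by $m$ changes it by at most $m/L^2$.

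Consequently, for integers $1\leqslant m\leqslant2L$, the distributions of $(F_i,\xi_{i+1})$ and $(F_i,\xi_{i+1}-m)$ are within $4/L$. By maximal coupling there is a random transition $U\to U'$ which preserves $\mu$ exactly and, with probability at least $1-4/L$, keeps the $i$-fibre and lowers $\xi_{i+1}$ by $m$. Fix such a transition and call it the *$(i,m)$-move*. Call the move *successful* when this event occurs. A successful move has the form (9) with $|\lambda-m\sigma|<\sigma$, and it advances in the order $\prec$.

*Step 2. Going round the cycle.* Call a move *flat* if it is successful and $\lambda-\alpha<2\ell\sigma$. Starting from distribution $\mu$, perform the $(i,m_i)$-moves for $i=1,\dots,\ell$ in turn, where

$$m_1=L,\qquad m_i=L+2(\ell+1-i)\quad(i\geqslant2).$$

All are successful with probability at least $1-4\ell/L$. In that event their parameters $\alpha_i,\lambda_i$ satisfy

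$$\lambda_2>\lambda_3>\dots>\lambda_\ell>\lambda_1>\lambda_2-2\ell\sigma.$$

Let $d$ be the initial point minus the final point, so that $d_i=\lambda_{i-1}-\alpha_i$. Then

$$d_1>\lambda_1-\alpha_1,\qquad d_2>-2\ell\sigma,\qquad d_i>0\quad(i\geqslant3).$$

By (8) we must have $\lambda_1-\alpha_1<2\ell\sigma$. By cyclic symmetry, every $(i,L)$-move started from $\mu$ is therefore flat with probability at least $1-4\ell/L$.

Now perform all $\ell$ moves with $m=L$ in cyclic order, beginning with any index. Call the resulting sequence $U^0,\dots,U^\ell$ a *round*. Each of its points has distribution $\mu$. With probability at least $1-4\ell^2/L$ all its moves are flat. Then $|\lambda_{i-1}-\alpha_i|<(2\ell+2)\sigma$ for each $i$, and so

$$U^0\prec U^1\prec\dots\prec U^\ell,\qquad\|U^\ell-U^0\|<3\ell\sigma. \tag{14}$$

*Step 3. Cells.* Put $\rho=r_0+p+1\leqslant R$ and $h=L\sigma/4=2^{t-\rho-1}$. For $0\leqslant j<\ell$ define

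$$z_j(y)=y_{j+1}+\dots+y_\ell,\qquad\zeta_j=\lfloor z_j/h+\theta\rfloor,\qquad G=(\zeta_0,\dots,\zeta_{\ell-1}).$$

Call $y$ *central* if every $z_j(y)/h+\theta$ is at distance more than $3\ell^2\sigma/h$ from the integers. By averaging, we can fix $\theta\in[0,1)$ so that the non-central points have mass at most $24\ell^3/L$.

The level sets of $G$ are called *cells*. Each lies in a half-open cube of side $2h=2^{t-\rho}$. For $i<\ell$, the fibre $F_i$ determines all $\zeta_j$ with $j>i$. Hence

$$H(G)\geqslant\sum_{i=1}^{\ell-1}H(\zeta_i\mid F_i). \tag{15}$$

Along an $\ell$-fibre every $z_j$ is monotone and varies by less than $2^t=2^{\rho+1}h$. So $G$ takes at most $\ell2^{\rho+1}+1$ values there, and

$$H(G\mid F_\ell)\leqslant\rho+2+\log\ell. \tag{16}$$

An *$i$-piece* is a level set of $(F_i,\zeta_i)$ if $i<\ell$, and of $(F_\ell,G)$ if $i=\ell$. On an $i$-piece, coordinate $i+1$ varies by less than $2h\leqslant(L-1)\sigma$. A piece meets at most $\ell$ cells. Indeed, for $i<\ell$ only $\zeta_0,\dots,\zeta_{i-1}$ can vary on it, and by (9) the corresponding $z_j$ are monotone and vary by less than $h$.

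Fix $i$, consider a round beginning with index $i$, and let $U^*$ be the last point of the $i$-piece of $U^0$. Let $\mathcal E$ be the event that $U^0$ is central and all moves are flat. Then $\Pr(\mathcal E)\geqslant1-\eta$, and on $\mathcal E$ we have

$$U^0\preceq U^*\prec U^1\prec U^\ell,\qquad G(U^0)=G(U^*)=G(U^\ell). \tag{17}$$

The order relations hold because the first move lowers coordinate $i+1$ by more than $(L-1)\sigma$, and so passes the whole piece. The equality $G(U^\ell)=G(U^0)$ follows from (14) and centrality. The equality $G(U^*)=G(U^0)$ holds by definition if $i=\ell$. If $i<\ell$, flatness of the first move shows that each $z_j$ with $j<i$ changes by less than $2\ell\sigma$ from $U^0$ to $U^*$, and centrality applies again.

*Step 4. Splitting the cells by the order.* Put

$$\kappa(y)=\Pr\big(U\prec y\mid G(U)=G(y)\big),\qquad J=\lfloor Q\kappa\rfloor\in\{0,\dots,Q-1\}.$$

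Let $g$ be any function with values in $[0,1]$. Since $U^0$ and $U^\ell$ have the same distribution,

$$\mathbf E\big[(g(U^\ell)-g(U^0))\,\mathbf 1_{\mathcal E}\big]\leqslant\eta. \tag{18}$$

First take $g=J/Q$, which is nondecreasing along $\prec$ in each cell. By (17) and (18), the values of $(G,J)$ at $U^0$ and $U^*$ differ with probability at most $Q\eta+\eta=\eta'$. The point $U^*$ is determined by the piece, on which $(G,J)$ takes at most $\ell Q$ values. Fano's inequality and (12) give

$$\begin{aligned}H(G,J\mid F_i)&\leqslant H(\zeta_i\mid F_i)+1/\ell\qquad(i<\ell),\\ H(G,J\mid F_\ell)&\leqslant H(G\mid F_\ell)+1/\ell.\end{aligned} \tag{19}$$

Next take $g=\kappa$. On $\mathcal E$, the difference $\kappa(U^\ell)-\kappa(U^0)$ is at least the conditional mass of $U^0$ in its cell. By (18), the expectation of this mass is at most $2\eta$. In other words, two conditionally independent copies $U,U'$ given $G$ coincide with probability at most $2\eta$.

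For any $y$, the earlier points of its cell with the same value of $J$ have conditional mass less than $1/Q$. Therefore

$$\Pr\big(J(U)=J(U')\big)\leqslant2\eta+2/Q\leqslant4/Q.$$

By Jensen's inequality,

$$H(J\mid G)\geqslant\log(Q/4)=4+\log\ell. \tag{20}$$

Combining (15), (16), (19) and (20), we get

$$\Psi\big((G,J)\big)\leqslant(\rho+2+\log\ell)+1-(4+\log\ell)=\rho-1.$$

This contradicts (13). ■

## 4. Two corollaries

A DM who names a single exchange rate for each pair of objectives produces a reciprocal matrix. For such matrices condition (a) is the exact dividing line.

**Corollary 1** *Let $k\geqslant3$ and let $A$ be reciprocal. If (a) holds, then $M_A(n)=\Theta(n^{k-1})$. If (a) fails, then $M_A(n)\leqslant n^{k-3/2}$. No smaller exponent is valid for all reciprocal matrices violating (a).*

*Proof.* Condition (a) implies consistency. If $a_{ip}>a_{ij}a_{jp}$, reciprocity shows that $i,j,p$ is a violated cycle of length 3. Apply Proposition 1 and Theorem 1. ■

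The loss also occurs without integrality. Recall that a Pareto set may have dimension $k-1$.

**Corollary 2** *Let $A$ be reciprocal and violate (a). For every bounded $Y\subset\mathbf R^k$, the upper box dimension of $E_A(Y)$ is at most $k-1-1/(k-1)$. For $k=3$, its supremum over all such $A$ and $Y$ equals $3/2$.*

*Proof.* For $i\ne j$ consider the map

$$y\mapsto\big(y_i+a_{ij}y_j,\ (y_s)_{s\ne i,j}\big)\in\mathbf R^{k-1}.$$

Its kernel is spanned by $a_{ij}e_i-e_j$. By reciprocity, a vector with strictly positive image is improving. In a grid of half-open cubes of side $1/n$, the image of $E_A(Y)$ thus meets at most one cube on each diagonal parallel to $(1,\dots,1)$. So it meets $O(n^{k-2})$ cubes.

Number a violated cycle $1,2,3$. The vectors $v_1,v_2,v_3$ and $a_{1j}e_1-e_j$, $j\geqslant4$, form a basis of $\mathbf R^k$. In this basis every coordinate projection $\pi_i(E_A(Y))$ meets $O(n^{k-2})$ grid cubes. By (5), $E_A(Y)$ meets $O(n^{k(k-2)/(k-1)})$ cubes, which proves the upper bound.

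For $k=3$, take the part of $S^*$ with all $x_s\in[0,1)$. Expansions with $m$ digits give at least $b^{\omega m}$ points at mutual distances $\Omega(b^{-m})$, and $\omega\to3/2$ as $K\to\infty$. ■

## 5. Discussion

Table 1 collects the estimates.

Table 1.

| Bounds on trade-offs | $M_A(n)$ |
|---|---|
| consistent | $\Theta(n^{k-1})$ |
| a violated cycle of length $\ell$ | $O(n^{k-1-c/\ell^{14}})$ |
| a violated reciprocal cycle of length $\ell$ | at most $n^{k-1-1/(\ell-1)}$, exponent sharp for the class |
| condition (b) violated | $\Theta(n^{k-2})$ |

The exponent of Theorem 1 is stable under small departures from reciprocity. The proof follows the induction on scales used by Guth (2015) for the multilinear Kakeya inequality.

**Proposition 2** *Let $A$ have a violated reciprocal cycle of length $\ell$, and let $\varepsilon>0$. Then every $A'$ sufficiently close to $A$ satisfies $M_{A'}(n)=O(n^{k-1-1/(\ell-1)+\varepsilon})$.*

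*Proof.* Fix an integer $r\geqslant\ell/\varepsilon$. Take a section $S$ of a set admissible for $A'$, and define its fibres and $\Phi$ as before. Define $\varphi$ using cubes in the basis $v_1,\dots,v_\ell$ determined by $A$. If $A'$ is close enough to $A$, then by (4) each difference $\sum_s z_sv_s$ within an $i$-fibre has $|z_s|\leqslant2^{-r}|z_i|$ for $s\ne i$.

Divide a cube of side $2^t$ into cubes of side $2^{t-r}$, indexed by $G=(\xi_1,\dots,\xi_\ell)$. Given $F_i$, each $\xi_s$ with $s\ne i$ has at most two values. Hence

$$H(G\mid F_i)\leqslant\ell-1+H\big(\xi_i\mid(\xi_s)_{s\ne i}\big),$$

and the chain rule gives $\Psi(G)\leqslant\ell(\ell-1)$. By (11), $\varphi(t)\leqslant\varphi(t-r)+\ell(\ell-1)$. A cube of bounded side contains a bounded number of points of $S$, so $\varphi(t)\leqslant\ell(\ell-1)t/r+O(1)$. Now apply (10) with $t=\log n+O(1)$. ■

**Example 1** The proof of the upper bound in Theorem 1 uses only that each objective takes at most $n$ different values. In this form the bound can be attained exactly. Let

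$$A=\begin{pmatrix}1&9/10&10/9\\10/9&1&9/10\\9/10&10/9&1\end{pmatrix}.$$

This matrix is reciprocal, and the cycle $1,2,3$ has product $0.729$. Table 2 lists the points $\sum_s x_sv_s$ with $x_1\in\{0,10\}$, $x_2\in\{0,20\}$ and $x_3\in\{0,30\}$.

Table 2.

| | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $y_1$ | 0 | 9 | 0 | −30 | 9 | −21 | −30 | −21 |
| $y_2$ | 0 | −10 | 18 | 0 | 8 | −10 | 18 | 8 |
| $y_3$ | 0 | 0 | −20 | 27 | −20 | 27 | 7 | 7 |

With three objectives, every improving difference satisfies a cyclic shift of (7), here with $a=9/10$. This requires $0.81<|z_{i+1}/z_i|\leqslant10/9$ for some $i$, whereas the available nonzero ratios are $2$, $3/2$ and $1/3$. So all eight evaluations are Pareto optimal and meet the bounds. Each objective takes four values, and $8=4^{3/2}$.

## 6. Concluding remarks

The linear transformation of Podkopaev (2007), applied to the matrix $A^*$, covers exactly those rational bounds which allow order $n^{k-1}$ trade-off evaluations. Beyond them a power of $n$ is lost, whatever method is used and however slight the inconsistency. Violating (b) costs a full factor $n$, whereas a violated cycle of length $\ell\geqslant3$ may cost as little as $n^{1/(\ell-1)+\varepsilon}$.

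For reciprocal cycles, the best guaranteed drop of the exponent is exactly $1/(\ell-1)$. For arbitrary cycles we have only placed it between $c\ell^{-14}$ and $1/(\ell-1)$, and we do not know its exact value.
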